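# Super Vertices of the Second Eigenvector in Random Hypergraphs: Sharp Thresholds and Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diffusion operator of a directed hypergraph can lock vertices of equal density together into super vertices. We determine how much of a random hypergraph, with $n$ vertices and expected degree $c\ln n$, is absorbed by two super vertices of the second eigenvector. Each of the following models has an explicit critical constant $c^*$.

1. For undirected edges of size at least 4, two super vertices absorb all but $n^{1-c/c^*+o(1)}$ vertices when $1<c<c^*$. They absorb all vertices when $c>c^*$, and the second eigenvalue is then exactly the minimum normalized cut.

2. For directed edges whose tail and head have equal size at least 4, the eigenvector is localized on $o(n)$ vertices when $2<c<c^*$. It is exactly a nearly balanced cut when $c>c^*$.

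The main tool is a large deviation theorem for near-optimal cuts, which also covers minimum bisections of normal graphs. Although such a cut depends on every edge, each rare kind of vertex neighborhood occurs with the same exponent as under a cut fixed in advance.

## 1 Introduction

Spectral partitioning replaces an optimization over cuts by an eigenvalue problem, and then rounds the eigenvector to a cut. For normal graphs, rounding can rarely be avoided. A two-valued eigenvector requires all vertices on the same side to send the same fraction of their weight across.

The spectral approach was carried over to undirected hypergraphs in [Lou15, CLTZ18], to directed graphs in [Yos16], and to directed hypergraphs by Chan, Tang, Wu and Zhang [CTWZ17]. In their non-linear diffusion process, vertices of equal density can stick together and move as one *super vertex*. In [CTWZ17], super vertices are a device for proving that the process exists. We ask how large they actually become. How much of a typical hypergraph do the super vertices of the second eigenvector absorb, and at what point is nothing left to round?

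**Eigenvalue and Normalized Cut.** Each edge $e$ of $H=(V,E)$ has a tail $\mathsf T_e$, a head $\mathsf H_e$ and unit weight. Parallel edges are allowed, and $\omega_v$ is the degree of $v$. For $f\in\mathbb R^V$, let $\bar f$ be its $\omega$-weighted mean, and put
$$\Delta_e(f)=\max_{u\in\mathsf T_e}f_u-\min_{v\in\mathsf H_e}f_v,\qquad q_e(f)=([\Delta_e(f)]^+)^2,$$
$$\mathcal E(f)=\sum_e q_e(f),\qquad \mathrm{Var}(f)=\sum_v\omega_v(f_v-\bar f)^2,\qquad \mathsf D(f)=\frac{\mathcal E(f)}{\mathrm{Var}(f)}.$$
Let $\gamma_2$ be the minimum of $\mathsf D$. By [CTWZ17, Theorem 1.2], a minimizer with $\bar f=0$ is an eigenvector of the diffusion operator with eigenvalue $\gamma_2$. We call it a *second eigenvector*. The diffusion started there is $e^{-\gamma_2t}f$, so its super vertices are the classes of vertices with equal $f$ value.

Restricting $\mathsf D$ to two-valued vectors gives the *minimum normalized cut*
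$$\eta_H=\min_{\emptyset\ne S\subsetneq V}\frac{|\partial^+S|\;\omega(V)}{\omega(S)\,\omega(\overline S)},$$
where $\partial^+S$ consists of the edges whose tail meets $S$ and whose head meets $\overline S$. The easy half of Cheeger's inequality for the edge expansion $\phi_H$ is the chain $\gamma_2\le\eta_H\le2\phi_H$.

**Random Hypergraphs.** Fix $r\ge2$ and let $|V|=n$. An edge is an ordered $r$-tuple of distinct vertices. In the *undirected model*, the tail and the head are both the whole tuple. In the *directed model*, $r=2s$, the first $s$ entries form the tail, and the others form the head.

Each tuple occurs an independent Poisson number of times, with common mean $\rho$ chosen to make the expected degree $d$. We assume throughout that $d/\ln n\to c\in(1,\infty]$. We write w.h.p. for "with probability tending to 1".

### 1.1 Our Results and Techniques

The thresholds are expressed through
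$$\Lambda(\alpha,q)=1-e^{-\mathrm{KL}(\alpha\|q)},\qquad \mathrm{KL}(\alpha\|q)=\alpha\ln\frac\alpha q+(1-\alpha)\ln\frac{1-\alpha}{1-q}.$$

**Theorem 1.1 (Undirected Hypergraphs (Section 5)).** *Let $r\ge4$, and define*
$$\gamma=\frac{4(1-2^{1-r})}r,\qquad \frac1{c^*}=\min\Big\{\Lambda(\gamma,2^{2-r}),\ \Lambda\big(\tfrac\gamma2,1-2^{1-r}\big)\Big\}.$$
*W.h.p., $\gamma_2=\gamma+o(1)$, every second eigenvector has two super vertices of size $n/2-o(n)$, and the following hold.*

1. *If $c<c^*$, the number of vertices outside these two is $n^{1-c/c^*+o(1)}$. In particular, $\gamma_2<\eta_H$.*
2. *If $c>c^*$, no vertex lies outside them. Hence $\gamma_2=\eta_H$, and the second eigenvectors are exactly the positive multiples of the centered indicators of the sets attaining $\eta_H$.*

For example, $c^*\approx2.387$ for $r=4$ and $c^*\approx1.555$ for $r=5$, while $c^*\to16/15$ as $r\to\infty$. Directed edges produce a different kind of transition.

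**Theorem 1.2 (Directed Hypergraphs (Section 5)).** *Let $s\ge4$ and $c>2$. Define $\gamma=2(1-2^{-s})^2/s$ and $1/c^*=\Lambda(\gamma,\frac12)$, and let $a\in(0,\frac12]$ solve $\Lambda(a,\frac12)=1/c$. W.h.p., $\gamma_2=\min\{\gamma,a\}+o(1)$, and the following hold.*

1. *If $c<c^*$, every second eigenvector has all but an $o(1)$ fraction of its squared norm on $o(n)$ vertices, and $\gamma_2<\eta_H$.*
2. *If $c>c^*$, every second eigenvector has exactly two super vertices, each of size $n/2+o(n)$, and $\gamma_2=\eta_H$.*

Here $c^*\approx136.6$ for $s=4$, and $c^*\to2$ as $s\to\infty$. We do not treat $r=3$ or $s\le3$, and we do not decide whether $\gamma_2=\eta_H$ at $c=c^*$.

**Proof Intuition.** Unless it localizes, the eigenvector is close to a cut $\sigma\in\{\pm1\}^V$. The energy of a single vertex then has corners at $\pm1$. These corners pin the vertex unless the signs of its neighbors are very unusual. For a fixed $\sigma$, counting unusual vertices is routine. Our $\sigma$, however, is a near-optimal cut of the same random hypergraph, and it might seek out or avoid unusual neighborhoods. We show that it does neither, at the level of exponents.

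**Profiles.** The *type* of an edge at $v$ records the position of $v$ and the signs in the other $r-1$ positions. The *profile* $z_v(\sigma)$ lists the numbers of edges at $v$ of each type, divided by $d$. With $\pi=1/(r2^{r-1})$, define
$$I(z)=\sum_{\text{types }\beta}\Big(z_\beta\ln\frac{z_\beta}\pi-z_\beta+\pi\Big),\qquad I(Z)=\inf_{z\in Z}I(z).$$

**Theorem 1.3 (Profiles in Minimum Bisections (Section 3)).** *Consider either model with $r\ge2$ and $c<\infty$. Let $Z$ be a set of profiles whose interior and closure give the same value $I(Z)$. W.h.p., in every minimum bisection, the number of vertices with profile in $Z$ is $n^{1-cI(Z)+o(1)}$ if $cI(Z)<1$, and is zero if $cI(Z)>1$.*

**Proof Intuition.** Attach a constant number of new edges to each of $k$ random vertices. If near-optimal cuts induced exponentially many sign patterns on these vertices, some pattern would fit the new edges unusually well, and so would the new optimum. But the new edges are hidden among the old ones, so the optimum cannot favor them. Hence there are only $e^{o(k)}$ patterns, which are few enough for a union bound.

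### 1.2 Related Work

*Non-Linear Hypergraph Laplacians.* The works [Lou15, CLTZ18, Yos16, CTWZ17] relate $\gamma_2$ to cuts with a quadratic loss. The diffusion is studied further in [IMTY18, ACD+23], and explicit eigenvectors of small examples appear in [MS22]. If squares are replaced by first powers, the relaxation is exact on every hypergraph [HSJR13, LM18]. For the quadratic operator, we know of no published result on exactness for random hypergraphs.

*Random Hypergraphs and Optimal Cuts.* The spectra in [LP11, DZ19] are those of matrices associated with a random hypergraph. Optimal cut values are found to second order in [DMS17, Sen16], and partitions that are stable at almost every vertex are studied in [DGZ23]. These results do not resolve sets of $n^{1-\Omega(1)}$ vertices in an optimal cut.

*Near-Optimal Solutions.* The work closest to our Lemma 3.2 is that of Chatterjee and Ray [CR24]. For many random optimization problems, they prove tightness of the packing numbers of near-optimal solutions, in a window comparable to the effect of one input. We need expectation bounds in windows of all sizes. The principle that a rich family gains from an independent perturbation also underlies Sudakov's minoration. We borrow double sampling from [VC71, HW87], and the leave-one-out viewpoint from entrywise eigenvector analysis [AFWZ20].

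**Paper Organization.** Section 2 collects elementary facts. Section 3 proves a strengthening of Theorem 1.3. Section 4 analyzes the eigenvector deterministically, and Section 5 combines the two parts.

## 2 Typical Hypergraphs and Profiles

Implicit constants may depend on $r$, $c$ and other fixed parameters. Asymptotic estimates are uniform over the hypergraphs, sets and cuts under discussion. An edge *meets $X$ twice* if it has at least two vertices in $X$.

**Definition 2.1 (Uniform Class).** A class $\mathcal U$ of hypergraphs is *uniform* if all degrees are $O(d)$ and, for all $A_1,\dots,A_r\subseteq V$,
$$|E\cap(A_1\times\dots\times A_r)|=\frac{nd}r\Big(\prod_i\frac{|A_i|}n+o(1)\Big).\tag{2.1}$$
In particular, $\omega(A)=d|A|+o(nd)$. Property (2.1) survives the addition or deletion of $o(nd)$ edges.

**Lemma 2.2 (Typical Hypergraphs).** *W.h.p., $H$ lies in a uniform class whose members, called typical, satisfy the following.*

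- **(T1)** *All degrees lie between $\Omega(d)$ and $9d$.*
- **(T2)** *If $|X|=o(n)$, then only $o(d|X|)$ edges meet $X$ twice.*
- **(T3)** *If $y\ge0$ has support of size $o(n)$, then $\sum_e\sum_{u\ne v\in e}y_uy_v=o(d)\sum_vy_v^2$.*

*Proof.* Chernoff bounds give (T1), because $c>1$. They also give (2.1), since a deviation of $nd^{2/3}$ has probability $e^{-\Omega(nd^{1/3})}$ and there are $2^{rn}$ choices of sets.

For $|X|=x$, the number of edges meeting $X$ twice is Poisson with mean at most $rdx^2/n$. The probability that it exceeds $\epsilon dx$ for some such $X$ is at most $(en/x)^x(erx/\epsilon n)^{\epsilon dx}$. The sum over $x\le\epsilon n/(2er)$ tends to zero. Letting $\epsilon$ decrease slowly gives (T2).

For (T3), join two vertices of the support once for each edge containing both. By (T2), repeatedly removing a vertex of least degree orients this multigraph with out-degrees at most $\epsilon d$, where $\epsilon=o(1)$. In-degrees are $O(d)$. Now sum $2y_uy_v\le\epsilon^{-1/2}y_u^2+\epsilon^{1/2}y_v^2$ over the arcs $(u,v)$. ∎

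**Cuts.** A *cut* is a vector $\sigma\in\{\pm1\}^V$. It is *balanced* if $\sum_v\sigma_v=o(n)$. It *cuts* $e$ if $\mathsf T_e$ contains a positive vertex and $\mathsf H_e$ contains a negative one. Let $\kappa$ be the probability that independent fair signs cut a given edge. In both models, $\gamma=4\kappa/r$.

Let $z^0$ be the profile with all entries $\pi$, which is the only zero of $I$. Being cut is preserved when we reverse all signs and exchange tail with head. Hence a vertex with profile $z^0$ has a fraction $\kappa$ of its edges cut, whatever its own sign.

For balanced $\sigma$, property (2.1) implies
$$\sum_v\|z_v(\sigma)-z^0\|_1=o(n).\tag{2.2}$$
Indeed, for a type with position $i$, take $A_i$ to be the set of vertices where this type is over-represented, and then the set where it is under-represented.

**Rates.** Suppose the type counts at a vertex are independent Poisson variables with means $(1+o(1))\pi d$. By Stirling's formula, uniformly over bounded attainable profiles $z$,
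$$\Pr[\text{the profile is }z]=e^{-dI(z)+o(d)}.\tag{2.3}$$
There are $e^{o(d)}$ such profiles.

Now fix a set containing a fraction $q$ of all types. Among profiles of total mass $m$ that give this set mass $\alpha m$, convexity shows that $I$ is least for the one that is constant on the set and on its complement. Its value is $m\,\mathrm{KL}(\alpha\|q)+m\ln m-m+1$. Minimizing over $m$ gives
$$\min\{I(z):\text{the set has a fraction }\alpha\text{ of the mass of }z\}=\Lambda(\alpha,q).\tag{2.4}$$
This value increases as $\alpha$ moves away from $q$.

## 3 Profiles of Near-Optimal Cuts

Fix a non-empty family $\mathcal B$ of balanced cuts that does not depend on $H$. Let $\mathrm{cut}_H(\sigma)$ count the edges of $H$ cut by $\sigma$. Let $\mathrm{cost}_H(\sigma)$ be either $\mathrm{cut}_H(\sigma)$ or the *normalized cost*
$$\frac{\mathrm{cut}_H(\sigma)}{1-\bar\sigma^2}=\frac{\omega(V)}4\mathsf D(\sigma).$$
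The near-optimal cuts are
$$\mathcal F_\theta(H)=\{\sigma\in\mathcal B:\ \mathrm{cost}_H(\sigma)\le\min_{\mathcal B}\mathrm{cost}_H+\theta\}.$$

**Theorem 3.1 (Counting Profiles).** *Let $r\ge2$, and fix $K,\delta>0$.*

1. *Let $Z$ be closed with $0<I(Z)<\infty$. W.h.p., for every integer $j\ge ne^{-d(I(Z)-\delta)}$, each $\sigma\in\mathcal F_{Kdj}(H)$ has fewer than $j$ vertices with profile in $Z$.*
2. *Let $c<\infty$, let $Z$ be open with $cI(Z)+\delta<1$, and put $j=\lceil n^{1-cI(Z)-\delta}\rceil$. W.h.p., each $\sigma\in\mathcal F_j(H)$ has more than $j$ vertices with profile in $Z$.*

Theorem 1.3 follows by taking $\mathcal B$ to be the bisections and the cost to be the cut size.

We use only one property of the cost. If $H$ lies in a uniform class and $R$ consists of $o(nd)$ edges, then for $\sigma\in\mathcal B$,
$$\mathrm{cost}_{H\pm R}(\sigma)=\mathrm{cost}_H(\sigma)\pm\mathrm{cut}_R(\sigma)+o(|R|).\tag{3.1}$$
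For the normalized cost, this holds because $\bar\sigma$ stays $o(1)$ and changes by $O(1/nd)$ with each edge.

### 3.1 Traces on Random Vertices

For a list $U\in V^k$, the *trace* of $\sigma$ is $\sigma|_U\in\{\pm1\}^k$. We write $\mathrm{tr}_U\mathcal F$ for the set of traces of a family $\mathcal F$.

**Lemma 3.2 (Few Traces).** *Fix a uniform class $\mathcal U$ and $\delta>0$. For large $n$, the following holds for all $k\ge1$ and $\theta\ge0$. If $U$ is uniform in $V^k$ and independent of $H$, then*
$$\mathbf E\big[\mathbf 1_{H\in\mathcal U}\,|\mathrm{tr}_U\mathcal F_\theta(H)|\big]\le4e^{\delta(k+\theta)}.$$

*Proof.* Repeated entries do not change the number of traces. So we may assume that $U$ is a uniform $k$-subset, with $k\le n$. Choose $\epsilon>0$ such that $\sum_{i\le\epsilon k}\binom ki\le e^{\delta k/2}$ for all $k$.

Call two cuts *far* if they agree on at least $\epsilon k$ vertices of $U$ and also disagree on at least $\epsilon k$. Take a maximal pairwise far family $\sigma^1,\dots,\sigma^N$ in $\mathcal F_\theta(H)$. Then $N\le2^k$, and every trace is within Hamming distance $\epsilon k$ of some $\pm\sigma^i|_U$. Hence
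$$|\mathrm{tr}_U\mathcal F_\theta(H)|\le2Ne^{\delta k/2}.\tag{3.2}$$

Let $\lambda$ be a large constant integer. For each $u\in U$, draw $\lambda$ independent uniform edges containing $u$, and let $R$ be the resulting list. Note that $|R|=k\lambda=o(nd)$. Put
$$w(\sigma)=e^{-\delta\,\mathrm{cut}_R(\sigma)},\qquad\mu=1-\kappa+\kappa e^{-\delta}.$$
A balanced $\sigma$ cuts each edge of $R$ with probability $\kappa+o(1)$, so $\mathbf E_Rw(\sigma)=\mu^{k\lambda}e^{o(k)}$. Let $\tau(H')$ minimize $\mathrm{cost}_{H'}$ over $\mathcal B$, with a fixed rule for ties. We estimate $w(\tau(H+R))$ in two ways.

**Many Far Cuts Help the New Optimum.** Let $\sigma,\sigma'$ be far. They split $V$ into four classes by their signs. By balance, either both classes of agreement or both classes of disagreement have size at least $n/4-o(n)$. Hence, for at least $\epsilon k$ vertices $u\in U$, the class
$$\{v:\sigma_v=-\sigma_u,\ \sigma'_v=\sigma'_u\}$$
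has at least that size.

Consider an edge drawn at such a $u$. With probability $\Omega(1)$, its other vertices all lie in this class, and $u$ lies in the tail if $\sigma_u=1$ and in the head if $\sigma_u=-1$. The edge is then cut by $\sigma$ but not by $\sigma'$. For $x,x'\in\{0,1\}$, we have
$$e^{-\delta(x+x')/2}=\tfrac12(e^{-\delta x}+e^{-\delta x'})-\tfrac12(1-e^{-\delta/2})^2\,\mathbf 1_{x\ne x'}.$$
Multiplying the expectations over the edges of $R$ gives, for $\lambda$ large enough,
$$\mathbf E_R\sqrt{w(\sigma)w(\sigma')}\le(\mu+o(1))^{k\lambda}(1-\Omega(1))^{\epsilon k\lambda}\le\mu^{k\lambda}e^{-2k}.$$

Non-negative numbers satisfy $\max_iw_i\ge\sum_iw_i-\sum_{i<l}\sqrt{w_iw_l}$. Since $N\le2^k$, it follows that $\mathbf E_R\max_iw(\sigma^i)\ge\frac12N\mu^{k\lambda}e^{-o(k)}$. For $H\in\mathcal U$, (3.1) gives $\mathrm{cut}_R(\tau(H+R))\le\mathrm{cut}_R(\sigma^i)+\theta+o(k)$ for every $i$. Therefore,
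$$\mathbf E_R\,w(\tau(H+R))\ge\tfrac12N\mu^{k\lambda}e^{-\delta\theta-o(k)}.\tag{3.3}$$

**The New Optimum Cannot Recognize $R$.** The multivariate Mecke formula [LP17] states that, for $\Phi\ge0$,
$$\rho^m\sum_R\mathbf E\,\Phi(H+R,R)=\mathbf E\sum_{R\subseteq H}\Phi(H,R).$$
The left sum runs over lists of $m$ tuples, and the right sum over lists of $m$ distinct edge copies of $H$. Given $U$, each possible list $R$ has probability $(\rho/d)^{k\lambda}$. Hence, for fixed $U$,
$$\mathbf E\big[\mathbf 1_{H\in\mathcal U}\,w(\tau(H+R))\big]\le\mathbf E\Big[\mathbf 1_{H\in\mathcal U^+}\prod_{u\in U}y_u^\lambda\Big],\qquad y_u=\frac1d\sum_{e\ni u}e^{-\delta\,\mathbf 1[\tau(H)\text{ cuts }e]}.$$
Here $\mathcal U^+$ consists of the members of $\mathcal U$ with any $k\lambda$ edges added.

Let $H\in\mathcal U^+$. By (2.2), $\sum_u|y_u-\mu|=o(n)$. Let $Cd$ bound the degrees in $\mathcal U$, where $C\ge1$, and put $\hat y_u=\min\{y_u,C\}$. Then $\sum_u(y_u-\hat y_u)\le rk\lambda/d=o(k)$, so $\prod_Uy_u^\lambda\le e^{o(k)}\prod_U\hat y_u^\lambda$. By Maclaurin's inequality, the average of the last product over $U$ is at most $(\frac1n\sum_u\hat y_u^\lambda)^k=(\mu^\lambda+o(1))^k$.

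Comparing with (3.3) gives $\mathbf E[\mathbf 1_{H\in\mathcal U}N]\le2e^{\delta\theta+o(k)}$. Now apply (3.2). ∎

**Corollary 3.3 (No Pattern Is Favored).** *If $j\ge1$ and $k,\theta=O(dj)$, then for every $x\in\{\pm1\}^k$,*
$$\Pr[H\in\mathcal U,\ x\in\mathrm{tr}_U\mathcal F_\theta(H)]\le2^{-k}e^{o(dj)}.$$

*Proof.* Call this probability $p$, and let $U'$ be an independent copy of $U$. A balanced cut with trace $x$ on $U$ has trace $-x$ on $U'$ with probability at least $(\frac12-o(1))^k$. By exchangeability, all $\binom{2k}k$ patterns with sum zero are equally likely to be traces on $(U,U')$. Lemma 3.2 therefore gives $\binom{2k}k(\frac12-o(1))^kp\le e^{o(dj)}$. ∎

### 3.2 Counting Profiles: Proof of Theorem 3.1

**Resampling Around a Set.** Fix a uniform class $\mathcal U$ and a set $J$ of at most $j=o(n)$ vertices. Form $\widetilde H$ from $H$ by replacing the edges that meet $J$ with an independent sample.

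Let $W$ consist of the edges of $H$ that meet $J$ exactly once. Its *skeleton* records how many of them have a given $v\in J$ in a given position. The remaining $k=(r-1)|W|$ entries form a list $U_J$, in which edges with the same $v$ and position are ordered at random. We use two facts.

- With probability at least $\frac12$, independently of $H$, the new edges have maximum degree at most $9d$. If this happens and $H\in\mathcal U$, then $k=O(dj)$ and $\widetilde H$ lies in a fixed uniform class. Moreover, (3.1) gives $\mathcal F_{Kdj}(H)\subseteq\mathcal F_{K'dj}(\widetilde H)$ for a constant $K'$.
- The hypergraph $\widetilde H$ has the law of $H$ and is independent of $W$. Given the skeleton, $U_J$ is uniform on a subset of $V^k$ of density $e^{-o(k)}$.

Suppose we want to bound the probability that $H\in\mathcal U$ and that $\mathcal F_{Kdj}(H)$ contains cuts with specified traces. At the cost of a factor $e^{o(dj)}$, we may then use the family $\mathcal F_{K'dj}(\widetilde H)$ and treat $U_J$ as an independent uniform list. We call this step *decoupling*.

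**Upper Bound.** We may restrict to typical $H$. Since $Z$ is at positive distance from $z^0$, (2.2) lets us assume $j=o(n)$. Fix a $j$-set $J$ and a small $\epsilon>0$, and let $Z^\epsilon$ be the closed $\epsilon$-neighborhood of $Z$.

Suppose $\sigma\in\mathcal F_{Kdj}(H)$ gives every vertex of $J$ a profile in $Z$. By (T2), at least $(1-\epsilon)j$ of these profiles lie in $Z^\epsilon$ when only the edges of $W$ are counted. They have mass at most $9$, by (T1). This event is determined by the skeleton and by $\sigma|_{U_J}$.

By decoupling and Corollary 3.3, its probability is at most $e^{o(dj)}$ times its probability when $\sigma|_{U_J}$ is replaced by independent fair signs. In that experiment, all type counts are independent Poisson variables with means $(1-o(1))\pi d$. By (2.3), we obtain the bound
$$2^j\exp\big(-(1-\epsilon)jd\,I(Z^\epsilon)+o(dj)\big).$$

The function $I$ is continuous with compact sublevel sets, so $I(Z^\epsilon)\to I(Z)$ as $\epsilon\to0$. For small $\epsilon$, the bound is thus at most $e^{-dj(I(Z)-\delta/2)}$. The number of sets $J$ is at most $(en/j)^j\le e^{j+dj(I(Z)-\delta)}$. Finally, $\sum_{j\ge1}e^{j(1-\delta d/2)}=o(1)$.

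**Lower Bound.** Choose $z^*\in Z$ with $cI(z^*)\le cI(Z)+\delta/4$. Choose $\epsilon>0$ such that $Z$ contains all profiles within $\ell_1$-distance $3\epsilon$ of $z^*$.

Let $K$ be a sufficiently large constant. Call a $j$-set $J$ *marked* if no edge meets it twice, and some *witness* $\sigma\in\mathcal F_{Kdj}(H)$ has both of the following properties:

- every vertex of $J$ has a profile within $\epsilon$ of $z^*$;
- at most $d^2j$ vertices have a profile in $Z$.

Let $M$ be the number of marked sets. Let $p$ be the probability that $H$ is typical and some $\sigma\in\mathcal F_j(H)$ has at most $j$ vertices with profile in $Z$. We must show that $p\to0$.

*Failure produces many marked sets.* Given such $H$ and $\sigma$, resample around a fixed $j$-set $J$. By (2.3), with probability $e^{-djI(z^*)-o(dj)}$, each $v\in J$ receives $\lfloor dz^*_\beta\rfloor$ edges of each type $\beta$, and no new edge meets $J$ twice. Given this, each outside vertex receives $O(dj/n)\le n^{-\delta/2}$ new edges in expectation. So w.h.p. none receives more than $d$.

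In that case $\widetilde H$ lies in a fixed uniform class $\mathcal U$. Only $O(dj)$ edges and profiles have changed, so $J$ is marked in $\widetilde H$ with witness $\sigma$. Since $\widetilde H$ has the law of $H$,
$$\mathbf E[\mathbf 1_{H\in\mathcal U}M]\ge p\binom nje^{-djI(z^*)-o(dj)}\ge p\,n^{\delta j/2}.\tag{3.4}$$

*A random sample nearly determines the profiles.* Put $i=\lceil\delta j/8\rceil$. Let $U^*$ be an independent uniform list of length $\lceil Ldj\rceil$, where $L$ is a large constant. Let $\mathcal C$ be the event that there exist an $i$-set $J'$, met twice by no edge, and cuts $\sigma,\sigma'\in\mathcal F_{Kdj}(H)$ with
$$\sigma|_{U^*}=\sigma'|_{U^*},\qquad\|z_v(\sigma)-z_v(\sigma')\|_1\ge2\epsilon\quad\text{for all }v\in J'.$$
These cuts must differ in at least $\epsilon di$ entries of $U_{J'}$.

Fix $J'$ and decouple, so that $(U_{J'},U^*)$ becomes a uniform list. By Lemma 3.2 and Markov's inequality, the case of more than $n^{3j}$ traces on this list has probability at most $n^{-3j+o(j)}$.

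Otherwise, permute the list at random, which preserves its law. Take two traces that differ in at least $\epsilon di$ places. The probability that all these places avoid the positions of $U^*$ is at most $(O(1)/L)^{\epsilon di}$, which is below $n^{-9j}$ for large $L$. Summing over at most $n^{6j}$ pairs of traces and at most $n^j$ sets $J'$ gives
$$\Pr[H\in\mathcal U,\ \mathcal C]\le n^{-2j+o(j)}\le n^{-j}.$$

*There are few marked sets.* Suppose that $\mathcal C$ fails. For each trace on $U^*$ of a witness, choose one representative witness. Let $J$ be marked with witness $\sigma$, and let $\sigma'$ be the representative of $\sigma$. Then $z_v(\sigma')\in Z$ for all but fewer than $i$ vertices $v\in J$. At most $d^2j$ vertices of $V$ have this property, so
$$M\le|\mathrm{tr}_{U^*}\mathcal F_{Kdj}(H)|\cdot(ed^2)^j\cdot n^i.$$
On $\mathcal C$, we use $M\le n^j$. Lemma 3.2 now gives $\mathbf E[\mathbf 1_{H\in\mathcal U}M]\le n^{\delta j/8+o(j)}+1$. Together with (3.4), this forces $p\to0$. ∎

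## 4 Structure of the Second Eigenvector

This section is deterministic. We assume that $H$ is typical, with $r\ge4$ in the undirected model and $s\ge4$ in the directed model. Let $O_v^+$ and $O_v^-$ count the edges having $v$ in the tail and in the head, respectively. We assume that
$$\min_v\frac{\min\{O^+_v,O^-_v\}}{\omega_v}=a+o(1)\tag{4.1}$$
for a constant $a$. In the undirected model, $a=1$.

**Definition 4.1 (Weak Vertices).** Given a cut $\sigma$, let

- $P_v$ count the edges whose being cut depends on $\sigma_v$;
- $B_v^+$ count the edges with $v$ in the tail and a negative vertex other than $v$ in the head;
- $B_v^-$ count the edges with $v$ in the head and a positive vertex other than $v$ in the tail.

The vertex $v$ is *$\epsilon$-weak* if $P_v\ge(\gamma-\epsilon)\omega_v$ or $2\min\{B_v^+,B_v^-\}\le(\gamma+\epsilon)\omega_v$. This depends only on its profile.

From now on we use the normalized cost. We let $\mathcal B$ consist of all cuts with $|\sum_v\sigma_v|\le\xi_nn$, where $\xi_n\to0$ slowly enough to include the cut $\sigma$ below. We set $\mathrm{sgn}(0)=1$.

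**Theorem 4.2 (Structure).** *We have $\gamma_2=\min\{\gamma,a\}+o(1)$. Let $f$ be a second eigenvector.*

1. *If $a<\gamma$, then $o(n)$ vertices carry all but an $o(1)$ fraction of $\sum_v\omega_vf_v^2$.*
2. *If $a>\gamma$, then $f$ has two super vertices of size $n/2-o(n)$. Shift and scale $f$ so that their values are $\pm1$. Let $X$ be the set of remaining vertices, and let $\sigma=\mathrm{sgn}f$. Fix $0<\epsilon<a-\gamma$, and let $b$ be the number of $\epsilon$-weak vertices in $X$. Then $|X|=O(b)$ and $\sigma\in\mathcal F_{O(db)}(H)$.*

**Proof Strategy.** Comparison with the complete hypergraph determines the limiting distribution of the entries of $f$. Perturbations that keep the super vertices intact then turn approximate ties into exact ones. A second perturbation charges the remaining vertices to weak ones.

### 4.1 Two Giant Super Vertices

For disjoint $A,B\subseteq V$, let $e(A,B)$ count the edges whose tail meets $A$ and whose head meets $B$. By (2.1), with $x=|A|/n$ and $y=|B|/n$,
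$$e(A,B)=nd\,\big(xy\,h(x,y)+o(1)\big),\tag{4.2}$$
where the polynomial $h$ is defined by
$$rxy\,h(x,y)=\begin{cases}1-(1-x)^r-(1-y)^r+(1-x-y)^r&\text{(undirected)},\\ (1-(1-x)^s)(1-(1-y)^s)&\text{(directed)}.\end{cases}$$

**Lemma 4.3 (Complete Hypergraph).** *On the triangle $x,y\ge0$, $x+y\le1$, the function $h$ is strictly decreasing in each variable. Its minimum is $\gamma$, attained only at $(\frac12,\frac12)$.*

*Proof.* Monotonicity follows from the respective formulas
$$h=(r-1)\int_0^1\!\!\int_0^1(1-tx-t'y)^{r-2}\,dt\,dt',\qquad rh=\sum_{i=0}^{s-1}(1-x)^i\sum_{i=0}^{s-1}(1-y)^i.$$
On the side $x+y=1$, the value of $rh$ is respectively
$$\sum_{i=0}^{r-2}(x^i+y^i),\qquad\sum_{i=0}^{s-2}(x^i+y^i)+(xy)^{s-1}.$$
Each $x^i+y^i$ is minimized at the midpoint. The term with $i=2$ is $1-2xy$. It is strictly decreasing in $xy\in[0,\frac14]$, even after $(xy)^{s-1}$ is added. ∎

Scale $f$ so that $\sum_v\omega_vf_v^2=\omega(V)$. Let $\nu_n$ be the law of $f_v$ when $v$ is drawn proportionally to $\omega_v$.

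**Lemma 4.4 (Limiting Distribution).** *We have $\gamma_2\to\min\{\gamma,a\}$. If $a<\gamma$, then $\nu_n$ converges weakly to the point mass at $0$. If $a>\gamma$, it converges weakly to the uniform law on $\{\pm1\}$.*

*Proof.* Testing $\mathsf D$ on a bisection and on the signed vertex indicators $\pm\chi_v$ gives $\gamma_2\le\min\{\gamma,a\}+o(1)$. Pass to a subsequence along which $\gamma_2$ converges and $\nu_n\to\nu$ weakly. Then $\nu$ has mean $0$ and some variance $m\le1$.

For fixed $M$, the function $x^2-([|x|-M]^+)^2$ has linear growth and is at most $x^2$. So we can choose $M_n\to\infty$ slowly enough that $\int([|x|-M_n]^+)^2d\nu_n\ge1-m-o(1)$.

Write $f=g+g^++g^-$, where $g$ is $f$ truncated to $[-M_n,M_n]$, and $g^+\ge0\ge g^-$ are the two excess parts. All three are non-decreasing functions of $f$, so their values of $[\Delta_e]^+$ add up to $[\Delta_e(f)]^+$. Hence $\mathcal E(f)\ge\mathcal E(g)+\mathcal E(g^+)+\mathcal E(g^-)$.

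For $y\ge0$, comparing the largest tail entry with any other head entry gives
$$q_e(y)\ge\sum_{v\in\mathsf T_e}y_v^2-O\Big(\sum_{u\ne v\in e}y_uy_v\Big).$$
The symmetric bound holds for $-y$ and the head. The vectors $g^\pm$ have supports of size $o(n)$. Therefore (T3) and (4.1) give $\mathcal E(g^+)+\mathcal E(g^-)\ge(a(1-m)-o(1))\,\omega(V)$.

For the truncated part, we have
$$\mathcal E(g)=2\iint_{-M_n<t'<t<M_n}e(\{f>t\},\{f<t'\})\,dt'\,dt.$$
Put $x_t=\nu(t,\infty)$ and $y_{t'}=\nu(-\infty,t')$, so that $m=2\iint_{t'<t}x_ty_{t'}$. By (4.2), Fatou's lemma and Lemma 4.3,
$$\min\{\gamma,a\}\ge\lim\gamma_2\ge2\iint_{t'<t}x_ty_{t'}\,h(x_t,y_{t'})+a(1-m)\ge\gamma m+a(1-m).$$
Equality must hold throughout. If $a<\gamma$, then $m=0$. If $a>\gamma$, then $m=1$, and $x_t=y_{t'}=\frac12$ for almost all $t'<t$ with $x_ty_{t'}>0$. So $\nu$ consists of two atoms of equal mass, which must be at $\pm1$. ∎

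This proves the first assertion and part 1 of Theorem 4.2. Assume from now on that $a>\gamma$.

**Optimality Conditions.** Put $G=\mathcal E-\gamma_2\mathrm{Var}$. Then $G\ge0$ everywhere and $G(f)=0$. For any $\psi:\mathbb R\to\mathbb R$ and small $|t|$, the vector $f+t\psi(f)$ has the same super vertices as $f$, in the same order. So each $q_e(f+t\psi(f))$ is a polynomial in $t$ near $0$, and
$$\frac d{dt}G(f+t\psi(f))\Big|_{t=0}=0.\tag{4.3}$$

**Lemma 4.5 (Exact Ties).** *The vector $f$ has two super vertices of size $n/2-o(n)$, with values $1+o(1)$ and $-1+o(1)$.*

*Proof.* Let $S=\{f\ge0\}$. By Lemma 4.4 and uniform integrability, $|S|=n/2+o(n)$ and $\sum_v\omega_v|f_v-\mathrm{sgn}f_v|=o(nd)$. For a level set $A=\{f\ge t\}$ with $t\ge0$, equation (4.3) with $\psi=\mathbf 1_{[t,\infty)}$ reads
$$\sum_{e\in\partial^+A}\Delta_e(f)=\gamma_2\sum_{v\in A}\omega_vf_v.$$
Replacing $f$ by $\mathrm{sgn}f$ gives $2e(A,\overline S)=\gamma\,\omega(A)+o(nd)$. With $x=|A|/n$, this says that $x\,(h(x,\frac12)-\gamma)=o(1)$.

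By Lemma 4.3, every such level set has size $o(n)$ or $n/2-o(n)$. As $t$ decreases, the level sets grow from $\emptyset$ to $S$. So a single value is taken by $n/2-o(n)$ vertices, and by Lemma 4.4 this value is $1+o(1)$. The negative side is symmetric. ∎

### 4.2 Charging the Remaining Vertices

Shift and scale $f$ as in Theorem 4.2. We still have $G(f)=0$ and (4.3). Moreover, $\bar f=o(1)$, $|X|=o(n)$, and $\sigma$ is balanced.

**Energy of One Vertex.** Let $\sigma^{v\leftarrow x}$ be $\sigma$ with its entry at $v$ replaced by $x$. Define
$$\varphi_v(x)=\sum_{e\ni v}q_e(\sigma^{v\leftarrow x})-\gamma\omega_vx^2.$$
On $[-1,1]$, each edge counted by $P_v$ contributes $(1+x)^2$ or $(1-x)^2$, and every other edge contributes a constant. So $\varphi_v$ is a quadratic there, with leading coefficient $P_v-\gamma\omega_v$. Outside this interval, we have for $y\ge0$
$$\varphi_v(\pm(1+y))=\varphi_v(\pm1)+2(2B_v^\pm-\gamma\omega_v)\,y+(O_v^\pm-\gamma\omega_v)\,y^2.\tag{4.4}$$

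*Proof of Theorem 4.2, part 2.* For $v\in X$, put $\ell_v=1+|f_v|$, and let $Y=\sum_{v\in X}\ell_v^2\ge|X|$. Take
$$\psi(x)=\begin{cases}x,&|x|>1,\\0,&|x|=1,\\-\mathrm{sgn}(x)-x,&|x|<1.\end{cases}$$
For a function $\Phi$ on $\mathbb R^V$, define
$$\mathcal T\Phi=\frac d{dt}\Phi(f+t\psi(f))\Big|_{t=0}-\sum_{v:|f_v|<1}\big(\Phi(f+\psi(f_v)\chi_v)-\Phi(f)\big).$$
This is linear in $\Phi$. By (4.3) and the minimality of $f$, we have $\mathcal TG\le0$.

**Interactions Are Negligible.** Let $\widetilde G(g)=\sum_{v\in X}\varphi_v(g_v)$. We claim that $\mathcal TG=\mathcal T\widetilde G+o(dY)$.

All vectors used by $\mathcal T$ agree with $\sigma$ outside $X$. Hence an edge that meets $X$ at most once contributes equally to $\mathcal TG$ and $\mathcal T\widetilde G$. For any other edge $e$, let $\ell_v\ge\ell_u$ be the two largest values of $\ell$ on $e\cap X$. There are two cases.

- If $\ell_v\le2\ell_u$, both contributions are $O(\ell_u\ell_v)$.
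- Otherwise, $|f_v|$ exceeds $1$ and every other absolute value in $e$. By symmetry, assume $f_v>0$. If $v\in\mathsf T_e$, both contributions are $2f_v^2+O(\ell_u\ell_v)$. If not, neither depends on $f_v$, and both are $O(\ell_u^2)$.

By (T3), the total difference over all edges is $o(dY)$.

Next, write $\mathrm{Var}(g)=\sum_v\omega_vg_v^2-\omega(V)\bar g^2$. In the first term, replacing the factor $\gamma_2$ by $\gamma$ costs $o(dY)$. The second term contributes
$$O\Big(|\bar f|\sum_{v\in X}\omega_v\ell_v+\sum_{v\in X}\frac{\omega_v^2}{\omega(V)}\Big)=o(dY).$$
This proves the claim.

**Contribution of Each Vertex.** A vertex with $|f_v|<1$ contributes $(\gamma\omega_v-P_v)\ell_v^2$ to $\mathcal T\widetilde G$. By (4.4), a vertex with $\pm f_v>1$ contributes
$$2|f_v|\big(2B_v^\pm-\gamma\omega_v+(O_v^\pm-\gamma\omega_v)(|f_v|-1)\big).$$
By (4.1), we always have $O_v^\pm-\gamma\omega_v\ge\epsilon\omega_v$. So in either case the contribution is at least $\frac\epsilon2\omega_v\ell_v^2$ if $v$ is not $\epsilon$-weak, and at least $\frac\epsilon4\omega_v\ell_v^2-O(d)$ if it is. Thus $\Omega(dY)-O(db)\le o(dY)$, which gives $|X|\le Y=O(b)$.

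Finally, changing $f$ to $\sigma$ changes $G$ by $O(dY)$. Therefore,
$$\mathrm{cost}_H(\sigma)-\frac{\gamma_2\,\omega(V)}4=\frac{G(\sigma)}{4(1-\bar\sigma^2)}=O(db).$$
Every cut costs at least $\gamma_2\omega(V)/4$, so $\sigma\in\mathcal F_{O(db)}(H)$. ∎

## 5 Locating the Thresholds

Let $q_P$ and $q_B$ be the fractions of all types that are counted by $P_v$ and by $B_v^\pm$. They are
$$(q_P,q_B)=\begin{cases}(2^{2-r},\ 1-2^{1-r})&\text{(undirected)},\\ \big(2^{1-s}(1-2^{-s}),\ \tfrac12(1-2^{-s})\big)&\text{(directed)}.\end{cases}$$
In both models, $q_P<\gamma<2q_B$. Put $I_0=\min\{\Lambda(\gamma,q_P),\Lambda(\gamma/2,q_B)\}$.

**Lemma 5.1 (Few Remaining Vertices).** *Suppose (4.1) holds w.h.p. with $a>\gamma$, and fix $\delta>0$. W.h.p., every second eigenvector has $|X|\le ne^{-d(I_0-\delta)}$. In particular, if $cI_0>1$, then w.h.p. $X=\emptyset$ for every second eigenvector.*

*Proof.* The $\epsilon$-weak profiles form a closed set $Z_\epsilon$. By (2.4), $I(Z_\epsilon)\ge I_0-\delta/3>0$ for small $\epsilon$, where we may assume $\delta<I_0$. By Theorem 4.2, the cut $\sigma$ lies in $\mathcal F_{O(db)}(H)$, and it has at least $b$ vertices with profile in $Z_\epsilon$. Part 1 of Theorem 3.1 with $j=b$ shows that $b<ne^{-d(I_0-2\delta/3)}$. Now use $|X|=O(b)$. ∎

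**Proof of Theorem 1.1.** Here $a=1>\gamma$ and $I_0=1/c^*$. By Theorem 4.2 and Lemma 5.1, only the lower bound on $|X|$ for $c<c^*$ remains.

The function $\varphi_v/d$ depends only on the profile of $v$, and does so continuously. Let $Z'_\epsilon$ be the open set of profiles for which
$$\min_{|x|\le2}\varphi_v(x)<\min\{\varphi_v(1),\varphi_v(-1)\}-\epsilon d.$$
Suppose $v\notin X$ shares no edge with $X$. For $|x|\le2$, we then have
$$0\le G(f^{v\leftarrow x})-G(f)=\varphi_v(x)-\varphi_v(\sigma_v)+o(d).$$
Hence only $O(d|X|)$ vertices have a profile in $Z'_\epsilon$. Also, $\sigma\in\mathcal F_{O(d|X|)}(H)$, because $b\le|X|$.

We next check that $\limsup_{\epsilon\to0}I(Z'_\epsilon)\le I_0$, using the minimizers in (2.4).

- Take the minimizer with $P_v=\alpha\omega_v$, where $\alpha$ is slightly above $\gamma$. It is invariant under reversing signs, and $\varphi_v$ is strictly convex on $[-1,1]$. So $\varphi_v(0)<\varphi_v(1)=\varphi_v(-1)$.
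- Take the minimizer with $B_v^+=\alpha\omega_v$, where $\alpha$ is slightly below $\gamma/2<\frac12$. In more than half of the edges at $v$, all other vertices are positive, so $\varphi_v(1)<\varphi_v(-1)$. By (4.4), $\varphi_v$ decreases just to the right of $1$.

Both profiles lie in $Z'_\epsilon$ for small $\epsilon$, which proves the bound on the rate.

Fix a small $\delta>0$, and choose $\epsilon$ with $cI(Z'_\epsilon)\le c/c^*+\delta$. If $|X|\le n^{1-c/c^*-3\delta}$, then $\sigma$ violates part 2 of Theorem 3.1 for $Z'_\epsilon$. Since $\delta$ is arbitrary, w.h.p. every second eigenvector has $|X|\ge n^{1-c/c^*-o(1)}$. ∎

**Proof of Theorem 1.2.** For $0<\alpha<\frac12$, consider the profiles with $\min\{O_v^+,O_v^-\}\le\alpha\omega_v$. By (2.4), this set and its interior both have rate $\Lambda(\alpha,\frac12)$. Membership does not depend on the cut. So Theorem 3.1 shows that (4.1) holds w.h.p. with the stated $a$. For $c<\infty$, it also shows that only $n^{1-\Omega(1)}$ vertices have $\min\{O_v^+,O_v^-\}\le\gamma\omega_v$.

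Since $\Lambda(\cdot,\frac12)$ decreases on $(0,\frac12]$, we have $a>\gamma$ exactly when $c>c^*$. Theorem 4.2 now gives the limit of $\gamma_2$, and the localization for $c<c^*$.

*Above the threshold.* By Lemma 5.1, it suffices to check that $I_0\ge\Lambda(\gamma,\frac12)$. Let $\mathrm{Ent}$ be the binary entropy in nats, so that $\mathrm{KL}(\gamma\|\frac12)=\ln2-\mathrm{Ent}(\gamma)$. Since $\gamma(s-1)>1$,
$$\mathrm{KL}(\gamma\|q_P)\ge\gamma(s-1)\ln2-\mathrm{Ent}(\gamma)\ge\mathrm{KL}(\gamma\|\tfrac12).$$
Next, $\mathrm{KL}(\frac\gamma2\|q_B)\ge\ln2-\mathrm{Ent}(\frac\gamma2)-2^{-s}$. We have $\gamma<\frac49$, and $\mathrm{Ent}'\ge\ln2$ on $(0,\frac13]$. Hence
$$\mathrm{Ent}(\gamma)-\mathrm{Ent}(\tfrac\gamma2)\ge\mathrm{Ent}(\tfrac{3\gamma}4)-\mathrm{Ent}(\tfrac\gamma2)\ge\tfrac\gamma4\ln2\ge\frac{0.3}s\ge2^{-s}.$$
So $\mathrm{KL}(\frac\gamma2\|q_B)\ge\mathrm{KL}(\gamma\|\frac12)$ as well.

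*Below the threshold.* Here $\gamma_2\to a\in(0,\gamma)$. Suppose that $\gamma_2=\mathsf D(\chi_S)$ for some $S$. By localization, $S$ or $\overline S$ has size $o(n)$. Reversing all edges exchanges these cases, so assume $|S|=o(n)$.

Every $v\notin S$ must lie in the head of an edge of $\partial^+S$. Otherwise, lowering its value by $t$ would increase $\mathcal E$ by at most $\omega_vt^2$, while increasing $\mathrm{Var}$ at first order in $t$. It follows from (T1) that $|S|=\Omega(n/d)$.

Hence all but $o(|S|)$ vertices of $S$ have $O_v^+>\gamma\omega_v$. By (T2),
$$|\partial^+S|\ge\sum_{v\in S}O_v^+-o(d|S|)\ge(\gamma-o(1))\,\omega(S).$$
This contradicts $\mathsf D(\chi_S)\to a<\gamma$. Therefore $\gamma_2<\eta_H$. ∎
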